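# The Possible Complexities of Halpern–Pearl Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern [2015] showed that deciding causality under the modified Halpern–Pearl definition is $D^P$-complete, and NP-complete for causes with one conjunct. I generalize both results to models whose equations come from a fixed finite set. Call an NP problem a *support problem* if it asks for a witness whose 1s lie within given positions. For every nontrivial support problem $A$, there are eleven two-argument operations over which single-conjunct causality is many-one equivalent to $A$, and general causality is many-one equivalent to deciding "$\alpha\in A$ and $\alpha'\notin A$". Conversely, single-conjunct causality over any finite set of operations is equivalent to a support problem. Halpern's hardness results are the case where $A$ is satisfiability. Other choices make causality equivalent to factoring and, if $\mathrm P\ne\mathrm{NP}$, give infinitely many different complexities.

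## 1 Introduction

To say that one event caused another is often to say that the second depended on the first once certain other facts are held fixed. Suppose that Suzy's rock breaks a bottle just before Billy's arrives. The breaking does not depend on her throw, but it does if we hold fixed the fact that Billy's rock hit nothing. Halpern and Pearl [2001; 2005] formalized such reasoning with structural equations. Halpern [2015] gave a *modified* HP definition, in which variables outside the cause may be held only at their actual values.

Searching for the variables to hold fixed is hard. Deciding causality is $\Sigma_2^P$-complete for the original definition [Eiter and Lukasiewicz, 2002] and $D_2^P$-complete for the 2005 version [Aleksandrowicz et al., 2017]. For the modified definition, Halpern showed that it is complete for $D^P$, the class of differences of two NP languages. With one conjunct, it is NP-complete.

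These theorems allow arbitrary equations. A modeler usually works with a few kinds of components, and this can matter. For example, Caltais, Lopuhaä-Zwakenberg, and Stoelinga [2026] show that modified HP causality in fault trees is decidable in polynomial time. It is natural to expect every finite set of components to fall into one of a few complexity classes.

I show that Halpern's two theorems are instead one case of a much more general statement. Satisfiability can be replaced by any problem in a large subclass of NP, and some fixed set of equations then has exactly the corresponding complexity. For single-conjunct causes, this accounts for every complexity that can occur. Two parents per variable suffice, whereas with one parent the problem is in P.

The main work is in the upper bounds. Equations that can simulate a computation can also be wired together in unintended ways, and a query can intervene anywhere, in any context. I design the equations so that all unintended queries are easy.

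Section 2 gives the definitions and the main theorem. Section 3 applies it, and Section 4 discusses related work. The construction is in Section 5, with one routine simulation left to the appendix.

## 2 The modified HP definition over a fixed set of equations

### 2.1 Causal structures

Let $D$ be a finite set with at least two elements, and let $\Gamma$ be a finite set of operations on $D$. A *$\Gamma$-model* $M$ has exogenous variables and an ordered list $\mathcal V$ of endogenous variables, all with range $D$. Each $V\in\mathcal V$ has an equation
$$V=U\qquad\text{or}\qquad V=f(P_1,\dots,P_r).$$
Here $U$ is exogenous, $f\in\Gamma$, and each $P_i$ is exogenous or precedes $V$. Arguments may be repeated. A model is given as its list of equations.

A *context* $\vec u$ assigns values to the exogenous variables, and so determines the *actual value* of every variable. To *set* a variable is to replace its equation by a constant. To *freeze* it is to set it to its actual value.

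For $\vec X\subseteq\mathcal V$, an *$\vec X$-world* is the solution, in context $\vec u$, obtained by setting $\vec X$ to arbitrary values and freezing some subset of $\mathcal V-\vec X$.

### 2.2 The definition of causality

**Definition 2.1** [Halpern, 2015]. $\vec X=\vec x$ is a *cause* of $Y=y$ in $(M,\vec u)$ if

- **AC1.** $\vec x$ and $y$ are the actual values of $\vec X$ and $Y$;
- **AC2.** $Y\ne y$ in some $\vec X$-world;
- **AC3.** no proper subset of $\vec X$ satisfies AC2.

Let $\mathrm{Cause}(\Gamma)$ be the problem of deciding this for $\Gamma$-models. Let $\mathrm{Cause}_1(\Gamma)$ be its restriction to $|\vec X|=1$. I take effects of the form $Y=y$, since an arbitrary Boolean effect could encode a satisfiability problem without using $\Gamma$.

**Lemma 2.2.** *If $\vec X\subseteq\vec X'$, then every $\vec X$-world is an $\vec X'$-world.*

**Proof:** Set the additional variables to their values in the given world. ∎

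Thus AC3 need be checked only for the sets $\vec X-\{P\}$. Given AC1, the empty set never satisfies AC2.

### 2.3 Support problems

For bit strings, write $b\le s$ if they have equal length and $b_i\le s_i$ for all $i$. The *support problem* of a polynomial-time predicate $R$ is
$$A_R=\{(w,s): R(w,b)\text{ holds for some }b\le s\}.$$
It is *nontrivial* if it contains some pairs and omits others. I assume that the length of the encoding of $(w,s)$ depends only on $|w|$ and $|s|$. Let
$$\mathrm{Diff}(A)=\{(\alpha,\alpha'):\alpha\in A,\ \alpha'\notin A\}.$$
Reductions are polynomial-time many-one unless stated otherwise, and $\equiv$ denotes equivalence under them.

**Theorem 2.3.**

*(a) For every $\Gamma$, there is a nontrivial support problem $A$ with $\mathrm{Cause}_1(\Gamma)\equiv A$.*

*(b) For every nontrivial support problem $A=A_R$, there is a set $\Gamma$ of eleven operations on a finite set $D$ such that*
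$$\mathrm{Cause}_1(\Gamma)\equiv A\qquad\text{and}\qquad\mathrm{Cause}(\Gamma)\equiv\mathrm{Diff}(A).$$
*The set $\Gamma$ can be computed from a program and a polynomial time bound for $R$. Either one of the following can also be required:*

1. *every operation has two arguments;*
2. *$D$ and ten of the operations are independent of $A$.*

**Proof:** Part (b) is proved in Section 5. For (a), let $R(w,b)$ hold when

- $w$ encodes a query with a single conjunct $X=x$ that satisfies AC1,
- $b$ has one bit for each variable in $\mathcal V-\{X\}$, and
- some setting of $X$ gives $Y\ne y$ when exactly the variables with bit 0 are frozen.

Then $w\in\mathrm{Cause}_1(\Gamma)$ iff $(w,1\cdots1)\in A_R$.

Conversely, consider $(w,s)$. We may assume that it has the form in the first two conditions, since otherwise it is negative. For each $V$ whose bit in $s$ is 0, replace its equation by $V=U_V$, where the new exogenous variable $U_V$ has the actual value of $V$. No actual value changes. The $\{X\}$-worlds of the new model are those of the old model in which these variables are frozen. So the new query is positive iff $(w,s)\in A_R$.

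Queries with $X=Y$ supply positive instances, and queries violating AC1 supply negative ones. ∎

The number of arguments in (b) is optimal unless $\mathrm P=\mathrm{NP}$. With one-argument operations, the ancestors of $Y$ form a path, and the values that each can take in an $\vec X$-world can be computed in order. By Lemma 2.2, $\mathrm{Cause}(\Gamma)$ is then in P.

## 3 Examples

Each example applies Theorem 2.3(b). Note that a nontrivial $A$ is polynomial-time Turing equivalent to $\mathrm{Diff}(A)$.

**Example 3.1.** Let $R(w,b)$ say that $b$ satisfies the formula $w$. Then $A_R$ is NP-complete, so $\mathrm{Diff}(A_R)$ is $D^P$-complete. This gives both of Halpern's hardness results with a fixed set of two-argument equations. The proof uses causes with at most two conjuncts. ∎

**Example 3.2.** Fix $j\ge2$. Let $R(w,b)$ say that $w$ is a circuit with at most $(\log|w|)^j$ inputs that accepts $b$. By padding, $A_R$ is complete for the languages with polynomial-time checkable witnesses of length $O(\log^j n)$. So $\mathrm{Cause}(\Gamma)$ is complete for the differences of two such languages. In particular, it is decidable in quasi-polynomial time. ∎

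**Example 3.3.** Let $R(w,b)$ say that $b$ is the prime factorization of the integer $w$, in a canonical encoding whose length depends only on $|w|$. This can be checked in polynomial time, since primality is in P [Agrawal et al., 2004]. Knowing the factorization decides $A_R$. Conversely, its $i$th bit is 0 iff $(w,s)\in A_R$, where $s$ has its only 0 in position $i$. Hence $\mathrm{Cause}(\Gamma)$ is Turing equivalent to factoring. ∎

**Example 3.4.** Ladner's [1975] construction shows the following. For each decidable $A\notin\mathrm P$, there is a set $G$ of lengths, with $n\in G$ decidable in time polynomial in $n$, such that $A'=\{\alpha\in A:|\alpha|\in G\}$ is not in P and $A$ is not polynomial-time Turing reducible to $A'$.

If $A$ is a support problem, so is $A'$, since the length test can be added to $R$. Suppose that $\mathrm P\ne\mathrm{NP}$, and iterate from Example 3.1. We get infinitely many problems $\mathrm{Cause}(\Gamma)$ of strictly decreasing Turing degree, none of which is in P, NP-hard, or co-NP-hard. They can all have the same range $D$. ∎

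**Example 3.5.** Given a Turing machine, let $R(w,b)$ hold if $w$ is empty, or if the machine halts on empty input within $|w|$ steps and $b$ satisfies the formula $w$. Then $\mathrm{Cause}(\Gamma)$ is $D^P$-complete if the machine halts, and is in P otherwise. So, unless $\mathrm P=\mathrm{NP}$, no algorithm can decide from $\Gamma$ whether $\mathrm{Cause}(\Gamma)$ is in P. ∎

## 4 Comparison to other results

The closest results are Halpern's completeness theorems and the fault-tree theorem of Caltais et al. [2026, Theorem 10]. Each treats one class of equations. Eiter and Lukasiewicz [2006] find tractable cases of the original definition by restricting the causal graph; here the graph is arbitrary. I borrow from Halpern's NP-hardness proof the idea of choosing a witness bit by freezing a variable.

AC2 can be written as a constraint satisfaction problem: every variable outside $\vec X$ obeys its equation or has its actual value. Finite-domain constraint satisfaction problems are in P or NP-complete [Bulatov, 2017; Zhuk, 2020]. That theorem does not apply here, because our instances are acyclic and each variable has just one defining constraint.

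Feder and Vardi [1998] showed that some slight extensions of constraint satisfaction capture all of NP up to polynomial-time equivalence. The strategy of simulating a machine on a grid while neutralizing inputs that are not grids comes from that work. My grids are the trellis automata of Čulík, Gruska, and Salomaa [1984].

Idziak, Kawałek, and Krzaczkowski [2020] obtain intermediate complexities for circuit satisfiability over finite algebras, under two exponential lower-bound hypotheses. Causality differs from that problem in several ways. Internal variables can be set or frozen, the values available for freezing depend on the context, and causes must be minimal.

Finally, Theorem 2.3(a) shows that an exact analogue of Feder and Vardi's result is unlikely for $\mathrm{Cause}_1$. A witness for $(w,s)\in A_R$ can be found with an oracle for $A_R$, by turning off bits of $s$ while the answer stays positive. So search reduces to decision for every language equivalent to some $\mathrm{Cause}_1(\Gamma)$. Bellare and Goldwasser [1994] show that some NP language lacks this property if deterministic and nondeterministic double-exponential time differ.

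## 5 The complexity of determining causality

In this section I prove Theorem 2.3(b). I write $[\psi]$ for the truth value, 0 or 1, of $\psi$.

### 5.1 Triangular computations

A *triangular system* consists of

- a finite set $\Sigma$ of labels;
- a finite set $Q\supseteq(\Sigma\times\{0,1\})\cup\{\mathsf{fail}\}$ of states;
- a function $\delta:Q^2\to Q$ that returns $\mathsf{fail}$ whenever an argument is $\mathsf{fail}$;
- a number $k\ge1$ and sets $F_0,F_1\subseteq(Q-\{\mathsf{fail}\})^k$.

Given $\lambda\in\Sigma^n$ and $b\in\{0,1\}^n$ with $n>k$, start with the row $(\lambda_1,b_1),\dots,(\lambda_n,b_n)$. Applying $\delta$ to each consecutive pair gives a row shorter by one. Repeat until the row has length $k$, and call the result $\mathrm{top}(\lambda,b)$. For $\mu\in\{0,1\}$, let
$$L_\mu=\{(\lambda,s):\mathrm{top}(\lambda,b)\in F_\mu\text{ for some }b\le s\}.$$

**Lemma 5.1.** *For every nontrivial support problem $A$, one can construct a triangular system with $|\Sigma|=7$ such that*

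*(a) $L_0$ and $L_1$ reduce to $A$;*

*(b) given $\alpha_0,\alpha_1$, one can compute in polynomial time a pair $(\lambda,s)$, with $|\lambda|=|s|>k$, such that $(\lambda,s)\in L_\mu$ iff $\alpha_\mu\in A$, for $\mu=0,1$.*

*One can require either that $k=1$, or that $\Sigma$, $Q$, and $\delta$ be independent of $A$.*

**Proof:** See the appendix. ∎

Fix such a system.

### 5.2 The equations

There are five *colors*, forming the lattice given by
$$\bot<\mathsf{green}<\mathsf{blue}<\top,\qquad \bot<\mathsf{red}<\top.$$
Green values will carry the computation. Red and blue will dispose of queries with an unintended context or cause, and $\top$ will act as an alarm.

A *signal* is a color other than $\top$. A *message* is one of $\bot,\mathsf{blue},\mathsf{red},\top$, or one of the following, all of which have color green:

- $\mathsf{void}$;
- a *record* $(\kappa,i,j,q)$, with a *kind* $\kappa\in\{\mathsf{cell},\mathsf{leaf},\mathsf{helper}\}$, a *left bit* $i$, a *right bit* $j$, and a *state* $q\in Q$;
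- a *token* $\langle e\rangle$, where $e$ is $\bot$, $\mathsf{void}$, or a record.

Write $q(e)$ for the state of $e$, taken to be $\mathsf{fail}$ if $e$ is not a record.

The range $D$ consists of all pairs (signal, message), together with two further values $\mathsf{yes}$ and $\mathsf{no}$. These two are considered to have signal $\bot$ and message $\bot$.

An ordered pair $(e,e')$ of messages *clashes* if

- both are cell records, and the right bit of $e$ differs from the left bit of $e'$; or
- $e'$ is a leaf or helper record whose left bit differs from $[e\ne\bot]$.

The eleven operations are of three sorts.

- $\mathsf{relay}(P,P')$ *reads* the signal of $P$ and the message of $P'$.
- The *node* operations $\mathsf{cell}$, $\mathsf{helper}$, and $\mathsf{leaf}_\sigma$ for $\sigma\in\Sigma$ read the messages of their two arguments.
- $\mathsf{test}(P_0,P_1,\dots,P_k)$ reads the messages of $P_1,\dots,P_k$. It also uses the *mode* $\mu=[\text{the signal of }P_0\text{ is green}]$. This does not count as reading.

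For each operation, let $c$ be the join of the colors that it reads.

Relays and nodes return $(\bot,m)$, and their *color* is that of $m$. The message $m$ is given by the first rule that applies.

1. If $c\ne\mathsf{green}$, then $m=c$.
2. If a token is read other than as the first argument of a node, then $m=\top$.
3. A relay that reads a green signal and a message $e$ has $m=\langle e\rangle$.
4. A node that reads $\langle e\rangle$ and $e'$ has $m=\top$ if $(e,e')$ clashes. Otherwise it has $m=(\kappa,[e\ne\bot],[e'\ne\bot],q)$, where $\kappa$ is the kind of the node and
   - for $\mathsf{helper}$, $q=\mathsf{fail}$;
   - for $\mathsf{leaf}_\sigma$, $q=(\sigma,[e'\text{ is a helper record}])$;
   - for $\mathsf{cell}$, $q=\delta(q(e),q(e'))$ if $e$ and $e'$ are records of the same kind, and $q=\mathsf{fail}$ otherwise.
5. In all other cases, $m=\mathsf{void}$.

The *color* of a test is $c$, except that it is $\top$ if $c=\mathsf{green}$ and the test reads a token or two consecutive messages that clash. The test returns $\mathsf{yes}$ if its color is $\top$, or if its $k$ messages are cell records whose states form a tuple in $F_\mu$. Otherwise it returns $\mathsf{no}$.

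Every operation has the following property:

$(*)$ *Its color is at least $c$, and equals $c$ unless $c=\mathsf{green}$.*

If $k=1$, all operations have two arguments. If $\Sigma$, $Q$, and $\delta$ are fixed, only the test depends on $A$. So it remains to prove the two equivalences.

### 5.3 Unintended contexts and causes

Fix a query satisfying AC1. If $Y\in\vec X$, then AC2 holds. If $Y\notin\vec X$ has the equation $Y=U$, then AC2 fails. Assume that neither case applies. We need consider only worlds in which $Y$ is not frozen.

A relay or node outside $\vec X$ is *affected* if it reads from a variable in $\vec X$ or, inductively, reads the message of an affected variable. Let $N$ be the smallest set that contains $Y$ and every affected variable whose message is read by a member of $N$.

An *input* is a signal or message read by a member of $N$, other than the message of a member of $N$. An input is *free* if it belongs to a variable in $\vec X$, and that variable is then called *live*. The other inputs are *fixed*. They are the same in all $\vec X$-worlds, because all operations return signal $\bot$ and, outside $\vec X$, only affected variables can change their message. Thus the value of $Y$ is determined by the free inputs, the mode (if $Y$ is a test), and which members of $N$ are frozen. Let $C$ be the join of the colors of the fixed inputs.

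A *chain* is a sequence of members of $N$, ending in $Y$, in which each member after the first reads the message of its predecessor. Every member of $N$ starts a chain. If there is a live variable, every member of $N$ lies on a chain whose first member reads a free input. By $(*)$, the color can fail to stay the same or increase along a chain only at a frozen variable.

Call $\vec X$ *clean* if

- $Y$ is a test, $y=\mathsf{no}$, and $C=\bot$;
- there is exactly one live variable, $X_0$;
- no member of $N$ reads the message of $X_0$, and its actual signal is $\bot$.

**Lemma 5.2.** *If $\vec X$ is not clean, AC2 can be decided in polynomial time.*

**Proof:** If there is no live variable, then $N=\{Y\}$ and at most the mode can change. We try the available modes. So assume that there is a live variable.

Suppose that $C=\top$. If $V$ reads a fixed input of color $c$, then each member of a chain starting at $V$ has actual color at least $c$. By induction along the chain, this remains true in every $\vec X$-world, since frozen members keep their actual colors. So $Y$ always has color $\top$. This determines its value, and AC2 fails.

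Now suppose that $C\ne\top$. For $c\in\{\mathsf{red},\mathsf{blue}\}$, set every variable in $\vec X$ to $(c,c)$ and freeze nothing. Every member of $N$ then reads a join that is at least $c$, and hence is not green. By $(*)$, the color of $Y$ is exactly $C\vee c$:

| $C$ | $\bot$ | green | blue | red |
|---|---|---|---|---|
| $C\vee\mathsf{red}$ | red | $\top$ | $\top$ | red |
| $C\vee\mathsf{blue}$ | blue | blue | blue | $\top$ |

If $Y$ is a relay or node, or if $C\ne\bot$, these two worlds give $Y$ different values, so AC2 holds. Otherwise both give $Y=\mathsf{no}$, so AC2 holds if $y=\mathsf{yes}$.

We are left with a test $Y$ with $y=\mathsf{no}$ and $C=\bot$. If two variables are live, set one to $(\mathsf{red},\mathsf{red})$ and the other to $(\mathsf{blue},\mathsf{blue})$. If the message of a live variable is read in $N$, set that message to $\top$. In both cases, with nothing frozen, $Y$ has color $\top$, so AC2 holds.

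Finally, suppose that $X_0$ is the only live variable, that only its signal is read, and that its actual signal is $a\ne\bot$. Every member of $N$ has actual color at least $a$. Choose a signal $c$ with $a\vee c=\top$. There are two cases, which can be distinguished by reachability tests.

- Some chain whose first member reads $X_0$ misses some $V\in N$. Freeze $V$ and give $X_0$ signal $c$. That chain gives $Y$ color at least $c$, and a chain starting at $V$ gives it color at least $a$. So AC2 holds.
- Every such chain contains all of $N$. List $N$ in order as $V_1,\dots,V_r$. Then only $V_1$ reads $X_0$, and for $i>1$ the only member of $N$ whose message $V_i$ reads is $V_{i-1}$. For each of the at most eight available choices of signal and mode, compute the possible values of $V_1,\dots,V_r$ in turn. ∎

### 5.4 Unintended wiring

Now suppose that $\vec X$ is clean, and let $Y=\mathsf{test}(P_0,\dots,P_k)$. Every member of $N-\{Y\}$ has actual message $\bot$, and so carries $\bot$ when frozen. A variable outside $N$ whose message is read in $N$ always carries $\bot$.

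If $X_0$ is given a signal $a\ne\mathsf{green}$, all colors in $N$ are $\bot$ or $a$, so $Y=\mathsf{no}$. We can therefore restrict attention to *green worlds*, the $\vec X$-worlds in which $X_0$ has a green signal. In these, every color in $N$ is $\bot$, green, or $\top$. If nothing is frozen, none is $\bot$.

A relay in $N$ is *powered* if its first argument is $X_0$. A node $V\in N$ is *proper* if its first argument is a powered relay. In that case, let $\ell(V)$ be the second argument of this relay, and let $r(V)$ be the second argument of $V$. The definitions give two facts about green worlds.

- **G1.** In $N$, only powered relays carry tokens, and only proper nodes carry records. A record carried by $V$ is computed by rule 4 from the messages $e$ of $\ell(V)$ and $e'$ of $r(V)$.
- **G2.** An unfrozen powered relay carries a token or $\top$. An unfrozen proper node whose relay is unfrozen carries a record or $\top$.

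Say that a proper node $V$ *checks* the pair $(\ell(V),r(V))$, and that $Y$ checks $(P_i,P_{i+1})$ for $1\le i<k$. Write $P\approx P'$ if $P=P'$ or both are outside $N$. Call $N$ *regular* if the following hold.

- **R0.** Members of $N$ read the message of a powered relay only as the first argument of a node.
- **R1.** If $(P,P')$ is checked and both are proper cells, then $r(P)\approx\ell(P')$.
- **R2.** If $(P,P')$ is checked and $P'$ is a proper leaf or helper, then $P\approx\ell(P')$.

Regularity can be tested in polynomial time. The next lemma shows that any violation can be exposed by freezing at most one variable.

**Lemma 5.3.** *If $N$ is regular, no member of $N$ has color $\top$ in a green world. If $N$ is not regular, AC2 holds.*

**Proof:** Suppose that $N$ is regular, and consider the first member with color $\top$. By G1 and R0, it does not read a misplaced token. So the messages of a pair that it checks must clash. But by G1, R1, and R2, the two bits compared in a clash describe the same variable, or two variables that both carry $\bot$. This is a contradiction.

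If R0 fails, take a green world with nothing frozen. By G2, the offending reader has color $\top$, and hence so does $Y$.

Suppose that R0 holds, but R1 or R2 fails for a pair $(P,P')$ checked by $V$. Let $Z\not\approx Z'$ be the two variables compared in the failed condition. The *reporters* are $P$ and $P'$ in the case of R1, and just $P'$ in the case of R2. Choose a green world as follows.

- If only one of $Z,Z'$ is in $N$, freeze nothing.
- If both are in $N$ and one is a reporter, freeze the other.
- If both are in $N$ and neither is a reporter, freeze the later one.

The variables $Z$ and $Z'$ cannot both be reporters. For R2 there is only one reporter. For R1 we would have $r(P)=P'$ and $\ell(P')=P$, contradicting acyclicity. So no reporter is frozen. By R0, no powered relay is frozen either. Hence, by G2, each reporter carries a record or $\top$, and the relay of $V$ (if $V\ne Y$) carries a token or $\top$.

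Exactly one of $Z,Z'$ carries $\bot$. This is clear in the first two cases. In the third, the earlier variable has the same message as when nothing is frozen.

It follows that either $V$ reads $\top$, or the messages of $P$ and $P'$ clash. Thus $V$ has color $\top$. The frozen variable, if there is one, precedes $V$, so this color passes along a chain to $Y$. Hence $Y=\mathsf{yes}$. ∎

The modes available in green worlds depend on $P_0$. If $P_0=X_0$, the mode is 1. If $P_0\notin\vec X$, it is the actual mode. Otherwise $P_0$ is in $\vec X$ but is not live, and either mode can be chosen without changing any input.

**Lemma 5.4.** *If $N$ is regular, then in polynomial time we can either conclude that AC2 fails, or compute a pair $(\lambda,s)$ with the following property. For each available mode $\mu$, some green world with mode $\mu$ has $Y=\mathsf{yes}$ iff $(\lambda,s)\in L_\mu$.*

**Proof:** By Lemma 5.3, $Y=\mathsf{yes}$ iff $P_1,\dots,P_k$ carry cell records whose states form a tuple in $F_\mu$.

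Let the first row be $(P_1,\dots,P_k)$. As long as the current row $(V_1,\dots,V_n)$ consists of proper cells, form the next row
$$(\ell(V_1),\dots,\ell(V_n),r(V_n)).$$
By acyclicity, this stops within $|\mathcal V|$ steps.

In any row contained in $N$, consecutive entries form checked pairs. This is true of the first row. If it is true of a row $(V_1,\dots,V_n)$ of proper cells, R1 gives $r(V_i)\approx\ell(V_{i+1})$. If the next row is contained in $N$, these are equalities, so its entries $i$ and $i+1$ are $\ell(V_i)$ and $r(V_i)$.

If the process stops at the first row, AC2 fails by G1. AC2 also fails in the following two cases.

- The last row has an entry that is neither a proper cell nor a proper leaf. That entry always has state $\mathsf{fail}$.
- The last row consists of proper cells and proper leaves, and contains both. Then some cell in the preceding row checks a pair of different kinds, and always has state $\mathsf{fail}$.

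Indeed, a proper cell $V$ has state $\mathsf{fail}$ whenever $\ell(V)$ or $r(V)$ does, so in both cases $\mathsf{fail}$ reaches the first row.

Otherwise the last row consists of proper leaves $V_1,\dots,V_n$, with $n>k$. Let $\lambda_i$ be the label of $V_i$, and let $s_i=[r(V_i)\text{ is a proper helper}]$.

By R2, $V_i=\ell(V_{i+1})$. So, by acyclicity, $\ell(V_1),\dots,\ell(V_n)$ are distinct, and at most the first is outside $N$. If $s_i=1$, R2 also gives $\ell(r(V_i))\approx\ell(V_i)$. Therefore the helpers $r(V_i)$ with $s_i=1$ are distinct.

Given a green world, let $b_i=[r(V_i)\text{ carries a helper record}]$. Then $b\le s$. By G1 and induction from the last row, the state of each entry is either $\mathsf{fail}$ or the corresponding state in the triangular computation on $(\lambda,b)$. So $Y=\mathsf{yes}$ implies $\mathrm{top}(\lambda,b)\in F_\mu$.

Conversely, given $b\le s$, freeze exactly the helpers $r(V_i)$ with $s_i=1$ and $b_i=0$. By G2 and Lemma 5.3, all other proper nodes carry records. Since the helpers are distinct, $V_i$ has state $(\lambda_i,b_i)$. The states in the first row are then $\mathrm{top}(\lambda,b)$. ∎

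### 5.5 Proof of Theorem 2.3(b)

**Lower bounds.** Given $(\lambda,s)$ of length $n>k$, build the following model. It has one exogenous variable $U$, with value $(\bot,\bot)$, and equations $X_0=U$ and $X_1=U$. For a node operation $f$, let $f[P,P']$ denote a new node whose first argument is a new variable $\mathsf{relay}(X_0,P)$ and whose second argument is $P'$. Let $V_0$ denote $U$, and for $i=1,\dots,n$ let
$$H_i=\begin{cases}\mathsf{helper}[V_{i-1},U]&\text{if }s_i=1,\\ U&\text{if }s_i=0,\end{cases}\qquad V_i=\mathsf{leaf}_{\lambda_i}[V_{i-1},H_i].$$
Starting from $V_1,\dots,V_n$, repeatedly form a new row by applying $\mathsf{cell}[\cdot,\cdot]$ to consecutive pairs, until the row is $P_1,\dots,P_k$. Let $Y=\mathsf{test}(X_1,P_1,\dots,P_k)$. Its actual value is $\mathsf{no}$.

Both $\{X_0\}$ and $\{X_0,X_1\}$ are clean, $N$ is regular, and the procedure of Lemma 5.4 returns $(\lambda,s)$. Only mode 0 is available for the first set, and both modes for the second. The set $\{X_1\}$ fails AC2, since the messages read by $Y$ remain $\bot$. So, with $X_0$ and $X_1$ at their actual values,

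- $\{X_0\}$ is a cause of $Y=\mathsf{no}$ iff $(\lambda,s)\in L_0$;
- $\{X_0,X_1\}$ is a cause of $Y=\mathsf{no}$ iff $(\lambda,s)\in L_1-L_0$.

Lemma 5.1(b) now reduces $A$ to $\mathrm{Cause}_1(\Gamma)$ and $\mathrm{Diff}(A)$ to $\mathrm{Cause}(\Gamma)$.

**Upper bounds.** AC1 can be checked in polynomial time, so assume that it holds. Call $\vec X$ *critical* if it is clean, $N$ is regular, and the procedure of Lemma 5.4 returns a pair. For any other set, Lemmas 5.2–5.4 decide AC2 in polynomial time. Since $A$ is nontrivial, a known answer can be expressed by a fixed instance of $A$.

If $\vec X$ is critical and only one mode is available, Lemmas 5.4 and 5.1(a) reduce AC2 to one instance of $A$. A critical singleton has only one available mode. Thus $\mathrm{Cause}_1(\Gamma)$ reduces to $A$, and hence to $\mathrm{Diff}(A)$.

Now consider general $\vec X$. If $Y\in\vec X$, we have a cause iff $\vec X=\{Y\}$. Unless $Y$ is a test with $y=\mathsf{no}$, no set is critical, and AC2 and AC3 can be decided in polynomial time. So assume that $Y\notin\vec X$ is such a test.

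If $|\vec X|\ge3$, it is not a cause. To see this, first suppose that two variables are live. Setting just these two to $(\mathsf{red},\mathsf{red})$ and $(\mathsf{blue},\mathsf{blue})$ gives $Y$ color $\top$, so AC3 fails. Otherwise, let $\vec X'$ consist of the live variable, if any, and $P_0$, if it is in $\vec X$. In any $\vec X$-world, resetting $\vec X-\vec X'$ to its actual values leaves $Y$ unchanged and produces an $\vec X'$-world. So AC2 or AC3 fails.

It remains to treat $|\vec X|=2$. The live variable of a critical set must be the first argument of the relay of $P_1$. Hence at most one singleton subset of $\vec X$ is critical, and AC3 reduces to one condition $\alpha'\notin A$. If $\vec X$ is not critical, or has only one available mode, AC2 reduces to one condition $\alpha\in A$, and we are done.

Otherwise $\vec X=\{X_0,P_0\}$, and $\{P_0\}$ is not critical. Let $\mu$ be the actual mode. By Lemma 2.2 and the resetting argument above, $\{X_0\}$ satisfies AC2 iff some $\vec X$-world with mode $\mu$ has $Y=\mathsf{yes}$, that is, iff $(\lambda,s)\in L_\mu$. So $\vec X$ is a cause iff
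$$(\lambda,s)\in L_{1-\mu},\qquad(\lambda,s)\notin L_\mu,\qquad\text{and }\{P_0\}\text{ fails AC2}.$$
The last condition is decidable in polynomial time. By Lemma 5.1(a), the first two give an instance of $\mathrm{Diff}(A)$. ∎

## 6 Conclusion

The completeness of modified HP causality for NP and $D^P$ is one instance of a correspondence between finite sets of equations and support problems. For single-conjunct causes the correspondence is exact. Freezing accounts for both directions: it lets equations check their own wiring, and it forces search to reduce to decision.

Two questions remain. For causes with arbitrarily many conjuncts, I have shown that every $\mathrm{Diff}(A)$ with $A$ a nontrivial support problem occurs, but I have not characterized the other complexities that may occur. Also, the fixed range in Theorem 2.3(b) is large, and I do not know how small it can be made.

## A Proof of Lemma 5.1

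Let $A=A_R$. I use the standard fact that a polynomial-time computation can be clocked so that its running time depends only on the lengths of its arguments. On one tape, this is done by marking off enough space and making a fixed polynomial number of full sweeps. Let $\pi_R\in\{0,1\}^*$ encode such a clocked machine for $R$.

Let $\Sigma=\{\triangleleft,\star,0,1,?,\#,\triangleright\}$. A *letter* is an element of $\Sigma\times\{0,1\}$. A *text* is a string $z$ of letters with labels in $\{0,1,?,\#\}$. It is *well formed* if its labels spell
$$\pi\ \#\ w_0\ ?^{n_0}\ \#\ w_1\ ?^{n_1}\ \#\ 1^T,$$
where $\pi,w_0,w_1$ are bit strings. In that case, let $b^{(\mu)}$ be the string of bits attached to the block $?^{n_\mu}$, and let
$$\beta_\mu=[\pi\text{ accepts }(w_\mu,b^{(\mu)})\text{ within }T\text{ steps}].$$
Call $z$ *$\mu$-good* if it is well formed, $\pi=\pi_R$, and $\beta_\mu=1$.

Define a polynomial-time function $h$ on texts in one of two ways, treating a pair of bits as one output symbol.

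1. Let $k=1$. Let $h(z)=(\beta_0,\beta_1)$ if $z$ is well formed with $\pi=\pi_R$, and $h(z)=(0,0)$ otherwise.
2. Let $k=|\pi_R|+2$. Let $h(z)=(\beta_0,\beta_1)\,\pi\,\#$ if $z$ is well formed, and $h(z)=(0,0)$ otherwise.

In the second version, $h$ is independent of $A$. In both, there is a set $G_\mu$ of strings of length $k$ such that $z$ is $\mu$-good iff $h(z)$ begins with a string in $G_\mu$.

Take a clocked machine for $h$ with one two-way infinite tape. It starts on a blank square, the *origin*, with $z$ immediately to the right. After exactly $\tau(|z|)$ steps it enters its halting state at the origin, with $h(z)$ written from the origin rightward and blanks elsewhere. Its configuration does not change afterward. The value $\tau(m)$ is polynomially bounded and computable in time polynomial in $m$.

Let $\Delta$ be the set of possible contents of a square: a tape symbol, together with the machine's state if the head is there. Let $g:\Delta^3\to\Delta$ be the usual local update rule. Define $\iota$ from letters to $\Delta$ by sending text letters to themselves, letters labeled $\triangleleft$ or $\triangleright$ to a blank, and letters labeled $\star$ to a blank under the head in its initial state.

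Let $Q$ be the disjoint union of the letters, $\Delta$, $\Delta^2$, and $\{\mathsf{fail}\}$. Define

- $\delta(a,a')=(\iota(a),\iota(a'))$ for letters whose labels can be consecutive in a word of $\triangleleft^*\star\{0,1,?,\#\}^*\triangleright^*$;
- $\delta(d,d')=(d,d')$ for $d,d'\in\Delta$;
- $\delta((d,d'),(d',d''))=g(d,d',d'')$;
- $\delta=\mathsf{fail}$ in all other cases.

Let $F_\mu$ consist of the tuples in $\Delta^k$ whose first square holds the head in the halting state and whose tape symbols spell a string in $G_\mu$. The construction is effective. In the second version, $\Sigma$, $Q$, and $\delta$ are independent of $A$.

Consider $(\lambda,b)$ of length $n>k$. If $\lambda$ has a forbidden consecutive pair, $\mathrm{top}(\lambda,b)$ contains $\mathsf{fail}$. If $n-k$ is odd, it is not in $\Delta^k$. Otherwise write $n=2t+k$, and place the images of the letters under $\iota$ on squares $1,\dots,n$ of a blank tape. Two rounds of $\delta$ simulate one step and remove one square at each end. So $\mathrm{top}(\lambda,b)$ is the contents of squares $t+1,\dots,t+k$ at time $t$. If $\lambda$ contains no $\star$, no head ever appears. It follows that $\mathrm{top}(\lambda,b)\in F_\mu$ iff, for some $t$,

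1. $n=2t+k$, and $\lambda$ consists of $\triangleleft^t\star$, then the labels of a text $z$, then copies of $\triangleright$;
2. $t\ge\tau(|z|)$; and
3. the text $z$, with its bits taken from $b$, is $\mu$-good.

For part (a), note that the first two conditions depend only on $\lambda$. So do the conditions that $z$ is well formed, that $\pi=\pi_R$, and that $T$ is at least the running time of $\pi_R$ on arguments of lengths $|w_\mu|$ and $n_\mu$. All can be tested in polynomial time. If one fails, map $(\lambda,s)$ to a fixed negative instance. Otherwise $\mathrm{top}(\lambda,b)\in F_\mu$ iff $R(w_\mu,b^{(\mu)})$. Hence $(\lambda,s)\in L_\mu$ iff $(w_\mu,s^{(\mu)})\in A$, where $s^{(\mu)}$ is the part of $s$ at the block $?^{n_\mu}$.

For part (b), let $\alpha_\mu=(w_\mu,s^{(\mu)})$, replacing a malformed instance by a fixed negative pair. Form the labels of a well-formed text with $\pi=\pi_R$, $n_\mu=|s^{(\mu)}|$, and $T$ the larger of the two running times. Let $m$ be its length, and let $t=\tau(m)+m$. Obtain $\lambda$ by adding $\triangleleft^t\star$ on the left and $\triangleright^{t+k-1-m}$ on the right. Let $s$ equal $s^{(0)}$ and $s^{(1)}$ on the two blocks of question marks, and 0 elsewhere. By the preceding paragraph, $(\lambda,s)\in L_\mu$ iff $\alpha_\mu\in A$. ∎
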